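# Logarithmic Decay of Gaussian Noise Injection Weights at Degenerate Minima of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Noise Injection Node (NIN) feeds fresh noise into a network through trainable Noise Injection Weights (NIWs). In the linear model of Levi, Bloch, Freytsis and Volansky, the NIWs decay exponentially, at a rate set by the local Hessian. We show where this law ends for ReLU networks of any depth with scalar output and square loss, trained by SGD with a generic constant learning rate and a random initialization. We study runs that converge to a regular, linearly stable interpolating network whose local Hessian is singular. Singularity is automatic when the NIN layer has more units than there are training examples. In such runs, no centered noise with a finite fourth moment gives exponential decay, and bounded noise is never fully removed. For Gaussian noise, under a non-cancellation condition and a bound on the noise strength, NIWs that vanish do so as $(\log t)^{-1/2+o(1)}$, through $\Theta(\log\log t)$ isolated changes of activation pattern. When the kernel of the local Hessian is one-dimensional and a single activation is the first to change, we also find the exact noise threshold for convergence. The Hessian does not determine this threshold.

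## 1 Introduction

A network that receives pure noise through trainable weights should learn to switch it off. Levi et al. [1] proposed watching this process in order to measure properties of training. Expanding the loss in the noise, they found that the NIWs are damped by the Hessian with respect to the preactivations. In the decay phase of their linear model, the NIWs and the loss obey similar exponential laws. They noted that the expansion fails when the noise carries a ReLU across its kink, and reported that this did not affect their conclusions; see also Ref. [2].

Related results show that optimal stochastic networks become deterministic on the training set at infinite width [3], and that Stochastic Gradient Descent (SGD) shrinks irrelevant input weights in linear networks [4]. Near interpolating solutions, SGD is usually analyzed by linearization [5]. The closest general result is that of Chemnitz and Engel [6]. For smooth networks and batch size one, under non-degeneracy assumptions, the sign of a Lyapunov exponent of the linearization decides which solutions SGD can reach. We use the splitting into directions along and across a manifold of minima found in Refs. [6, 7].

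Slow convergence is known to arise from other causes: polynomial rates from redundant student neurons [8], and logarithmic rates from exponentially tailed losses [9]. Rare events in SGD have been studied as a source of loss spikes [10] and, in the form of disagreements between gates, as a limit on plasticity [11]. We know of no earlier result that gives the decay rate of NIWs in a ReLU network.

In this work we show that, when the local Hessian is singular, kink crossings control the late evolution of the NIWs. Our results concern the square loss, and runs that converge to a point satisfying conditions (A1)–(A3) of Sec. 2:

(i) Exponential decay is impossible for every centered noise law with a finite fourth moment. For Gaussian noise, the NIWs are at least an explicit multiple of $(\log t)^{-1/2}$ infinitely often (Theorem 1).

(ii) Under two further conditions, the Gaussian exponent $1/2$ is exact, and crossings occur at doubly exponential times (Theorem 2). This behavior has probability close to one from nearby initial conditions (Proposition 1).

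(iii) In a solvable case there is a sharp noise threshold, which no order of the noise expansion determines (Theorem 3).

(iv) With one hidden layer, in the setting of (ii), even the noise-free training loss exceeds $(\log t)^{-3}$ infinitely often (Corollary 1).

## 2 Noise Injection and Activation Gates

Consider a fully connected ReLU network with scalar output, trainable weights and biases $\theta$, and training set $\{(x_i,y_i)\}_{i=1}^n$. The NIN is attached to a hidden layer of width $d$ through weights $W\in\mathbb R^d$. Let $f_i(\theta,u)$ be the output on $x_i$ when $u\in\mathbb R^d$ is added to the preactivations of that layer.

A sample is a pair $(i,\epsilon)$. The index $i$ is uniform, and $\epsilon$ is independent of it, with mean zero, variance $\sigma^2>0$ and finite fourth moment. Each step draws $B$ fresh independent samples and updates $p=(\theta,W)$ by

$$
p_{t+1}=p_t-\frac{\eta}{B}\sum_{\rm batch} r\,\nabla_p r,\qquad r=f_i(\theta_t,\epsilon W_t)-y_i, \tag{1}
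$$

with $\mathrm{ReLU}'(0)=0$. We assume that $p_0$ has a density and that $\eta$ avoids the countable set of Lemma 1 in App. A.

A *pattern* $\pi$ specifies whether each ReLU gate is open or closed. With the gates held at $\pi$, the output is $f_i^\pi(\theta)+g_i^\pi(\theta)\cdot u$, with coefficients polynomial in $\theta$. We write $\pi_i$ for the pattern of $x_i$ without noise, and omit the superscript for this pattern. A sample *crosses* if its pattern differs from $\pi_i$. A *crossing* is a step whose batch contains such a sample.

Let $z_{ij}$ be the preactivation of hidden unit $j$ on $x_i$. If none of these vanishes at $u=0$, the threshold of $|\epsilon|$ at which crossings begin is $1/N_\theta(W)$, where

$$
N_\theta(W)=\max_{i,j}\left.\frac{|W\cdot\nabla_u z_{ij}|}{|z_{ij}|}\right|_{u=0}. \tag{2}
$$

This is a norm, since $\nabla_u z_{ij}$ runs through the coordinate vectors as $j$ runs through the NIN layer.

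At an interpolating point with $W=0$, the local Hessian and the full batch Hessian are

$$
\mathcal H=\frac1n\sum_i g_ig_i^T,\qquad \hat H=\frac1B\sum_{\rm batch}JJ^T,\qquad J=(\nabla_\theta f_i,\ \epsilon g_i).
$$

Put $H=\mathbb E\hat H$, and let $P(\theta)$ be the orthogonal projection onto the common kernel of the $g_i(\theta)$. We use the following conditions on a point $\theta_*$.

* **(A1) Regular interpolation.** We have $f_i(\theta_*)=y_i$ and $z_{ij}\ne0$ for all $i,j$. The families $\{\nabla_\theta f_i\}$ and $\{g_i\}$ have constant rank near $\theta_*$.
* **(A2) Linear stability.** $\mathbb E|(I-\eta\hat H)q|^2<|q|^2$ for every nonzero $q\in\operatorname{ran}H$.
* **(A3) Degeneracy.** $\mathcal H$ is singular.
* **(A4) No cancellation.** $f_i^\pi(\theta_*)\neq y_i$ for all $i$ and all $\pi\ne\pi_i$.
* **(A5) Moderate noise.** $\kappa_{\max}:=\eta\sigma^2\max_{i,\pi}|Pg_i^\pi|^2/B<1$.

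Condition (A2) is a mean-square stability condition of the type used in Ref. [5]. Both (A2) and (A5) hold for small $\eta$, and they hold for large $B$ whenever $\eta\|H\|<2$. Condition (A3) holds if $d>n$, or if one unit of the NIN layer is inactive on the whole training set.

Let $\mathcal E_m$ be the event that $W_t\to0$ and $\theta_t$ converges to a point $\theta_\infty$ satisfying (A1)–(A$m$). The limit may be random. We write $N=N_{\theta_\infty}$.

**Theorem 1.** *Almost surely on $\mathcal E_3$, there are infinitely many crossings, and for every $\alpha\in(0,1)$,*

$$
\sum_t \bar F\big(\alpha/N(W_t)\big)=\infty,\qquad \bar F(x):=\mathbb P(|\epsilon|\ge x). \tag{3}
$$

*In particular, $\sum_t|W_t|^4=\infty$. For bounded noise, $\mathbb P(\mathcal E_3)=0$. For Gaussian noise, almost surely on $\mathcal E_3$,*

$$
\limsup_{t\to\infty}\ \sigma\sqrt{2\log t}\;N(W_t)\ge1 .
$$

The reason is that a network can cancel its noise without removing it. If $W\in\ker\mathcal H$, the training outputs are exactly independent of $\epsilon$ until a gate changes. In App. A we show that training with fixed gates almost surely misses $W=0$. Further progress requires crossings, which become rarer as $W$ shrinks.

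## 3 Late-Time Evolution under Gaussian Noise

For Gaussian noise the exponent in Theorem 1 is attained. Let $T_1<T_2<\cdots$ be the crossings, so that $W_{T_k}$ is the NIW vector just before the $k$th one.

**Theorem 2.** *Let the noise be Gaussian. Almost surely on $\mathcal E_5$, there are $c,C>0$ such that, for all large $t$ and $k$,*

$$
\frac{(\log\log t)^{-C}}{\sqrt{\log t}}\le |W_t|\le\frac{(\log\log t)^{C}}{\sqrt{\log t}},
\qquad ck\le\log\log T_k\le Ck. \tag{4}
$$

*Moreover,*

$$
\sigma N(W_{T_k})\sqrt{2\log(T_k-T_{k-1})}\longrightarrow1. \tag{5}
$$

*In contrast, $|W_t|$ decays exponentially almost surely on $\mathcal E_2\setminus\mathcal E_3$, where the local Hessian is invertible.*

Thus, among regular and linearly stable limits, exponential decay holds exactly when $\mathcal H$ is invertible. The next statement shows that the slow case is attracting, and that it occurs when a NIN is added to a suitable noise-free run.

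**Proposition 1.** *Let the noise be Gaussian.*

*(a) If $\theta_*$ satisfies (A1)–(A5), then $\mathbb P(\mathcal E_5\mid p_0)\to1$ as $p_0\to(\theta_*,0)$, uniformly over all batch sizes at least $B$.*

*(b) Suppose that full-batch gradient descent without a NIN, started at $\bar\theta_0$, never has a vanishing training preactivation. Suppose it converges to a point satisfying (A1), (A3), (A4) and $\eta\|H\|<2$. Then $\mathbb P(\mathcal E_5\mid p_0)\to1$ as $B\to\infty$ and $p_0\to(\bar\theta_0,0)$.*

Proposition 1 is proved in App. B, and Theorem 2 in App. C.

## 4 A Solvable Case

Call a point satisfying (A1)–(A4) *simple* if $\ker\mathcal H$ is spanned by one unit vector $e$, and a single pair $(i,j)$ attains the maximum defining $N_\theta(e)$. Let $\pi$ be $\pi_i$ with gate $j$ reversed, and set

$$
\kappa=\frac{\eta\sigma^2(g_i^\pi\cdot e)^2}{B}.
$$

Continuity of the output at the kink, together with (A4), gives $\kappa>0$.

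In this case each late crossing multiplies the slow component of $W$ by approximately $1-\kappa X$, where $X$ is a standard exponential variable. Integration by parts gives the mean logarithmic contraction,

$$
\chi(\kappa):=-\mathbb E\log|1-\kappa X|=e^{-1/\kappa}\operatorname{Ei}(1/\kappa).
$$

The exponential integral $\operatorname{Ei}$ is increasing on $(0,\infty)$ and vanishes at $0.3725\ldots$. Hence $\chi$ changes from positive to negative at $\kappa_*=2.6845\ldots$.

**Theorem 3.** *Let the noise be Gaussian.*

*(a) Almost surely on the event that $W_t\to0$ and $\theta_t$ converges to a simple point with $\kappa<\kappa_*$, Eqs. (4) and (5) hold, and*

$$
\frac{\log\log T_k}{k}\longrightarrow2\chi(\kappa).
$$

*If $p_0$ has an everywhere positive density, such limits occur with positive probability in every neighborhood of every simple point with $\kappa<\kappa_*$.*

*(b) The probability that $W_t\to0$ and $\theta_t$ converges to a simple point with $\kappa>\kappa_*$ is zero.*

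The proof is in App. C. We now give explicit networks to which these results apply. With one hidden layer and $\hat x_i=(x_i,1)$,

$$
f_i(\theta,u)=a_0+\sum_{j=1}^d a_j\,(w_j\cdot\hat x_i+u_j)_+,
\qquad
f_i^\pi-f_i=-\sum_{j\ \rm reversed}a_j|z_{ij}|. \tag{6}
$$

*Logarithmic decay.* Let the inputs be distinct and $d>n$. Order them along a direction in which their projections differ. Choose the first layer so that no $z_{ij}$ vanishes and unit $j\le n$ is active exactly on $x_j,\dots,x_n$. Fix $a_0$, and fix $a_j>0$ for $j>n$.

By triangularity, the map $(a_1,\dots,a_n)\mapsto(f_1,\dots,f_n)$ is an affine bijection. Outside finitely many hyperplanes, all $a_j$ with $j\ge1$ are nonzero and so are all nonempty sums on the right of Eq. (6). The $g_i$ are then independent. So are the $\nabla_\theta f_i$, whose hidden-bias components are the $g_i$. For almost every label vector and all small $\eta$, we have therefore found a point satisfying (A1)–(A5). No inactive unit is needed.

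*Instability without curvature.* Take $d=n+1$, and let the last unit be inactive on every input, with a unique input minimizing $|z_{id}|$. For all but finitely many $a_d$ the point is simple, with $\kappa=\eta\sigma^2a_d^2/B$. For each fixed sample, the loss near this point does not depend on the last unit. Changing $a_d$ therefore moves $\kappa$ across $\kappa_*$ while leaving $\hat H$, and every coefficient of the noise expansion, unchanged. No criterion based on linearization, such as that of Ref. [6] for smooth networks, can decide stability here.

## 5 What the NIWs Reveal about the Loss

For the network (6), $N(W)=\max_j|W_j|/\min_i|z_{ij}|$. By Eq. (5), late NIWs measure the distance from the training preactivations to the kinks. The nonzero eigenvalues of the Hessian do not enter this relation.

The probe also disturbs the noise-free training loss $L_t=\frac1{2n}\sum_i(f_i(\theta_t,0)-y_i)^2$, however small $\sigma$ is.

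**Corollary 1.** *With one hidden layer and Gaussian noise, almost surely on $\mathcal E_5$, we have $L_{T_k+1}\ge(\log T_k)^{-3}$ for all large $k$.*

This is proved in App. C.

Condition (A1) excludes limits at which a training input lies on a kink. For shallow networks, a weaker obstruction holds without any of (A1)–(A5). Let $d_{\rm in}$ be the input dimension.

**Proposition 2.** *Take one hidden layer and any noise law allowed in Sec. 2. Consider the event that $p_t\to(\theta_\infty,0)$ and that, at $\theta_\infty$, some $d_{\rm in}+3$ units have no vanishing training preactivation and are active on the same set of inputs. Almost surely on this event, $\sum_t(\sqrt{L_t}+|W_t|)=\infty$.*

In particular, the loss and the NIWs cannot both decay exponentially there. The proof is at the end of App. A.

## 6 Conclusions

At regular, linearly stable interpolating limits, the exponential law for Gaussian NIWs extends to deep ReLU networks precisely when the local Hessian is invertible. In the singular case, no other centered noise law with a finite fourth moment restores it. Under (A4) and (A5), the Gaussian rate is $(\log t)^{-1/2+o(1)}$.

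These are late-time statements, and they are compatible with the exponential transients measured in Ref. [1]. We have not proved convergence from an arbitrary initialization, and limits on kinks are covered only by Proposition 2. Cross-entropy training, where the weights typically diverge, would require a separate analysis.

## A Dynamics with Frozen Gates

Let $\mathcal F_t$ be generated by $p_0$ and the batches before step $t$. We repeatedly use Lévy's zero–one law, $\mathbb P(E\mid\mathcal F_t)\to\mathbf 1_E$ almost surely.

It suffices to prove each almost-sure claim for limits in some neighborhood of a fixed point $p_*=(\theta_*,0)$ satisfying its hypotheses, because countably many such neighborhoods cover all the relevant limits. Positive constants $c,C$ may depend on the model and on $\theta_*$, but not on the small radius $\delta$ introduced below. We write $\|\cdot\|_2$ for the $L^2$ norm of a random vector.

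**Lemma 1.** *For all but countably many $\eta$, every $p_t$ has a density.*

*Proof.* For a fixed batch, the update agrees at each point with one of finitely many polynomial maps, one for each choice of patterns. The Jacobian determinant of each map at $p=0$ is a polynomial in $\eta$ that equals one at $\eta=0$. Hence the number of $\eta$ for which some determinant vanishes identically in $p$ is bounded independently of the batch. Only countably many $\eta$ can have this property with positive probability. A polynomial map whose Jacobian determinant is not identically zero pulls null sets back to null sets. The claim follows by induction. ∎

### Local coordinates

Assume (A1) and (A2). The *frozen dynamics* is Eq. (1) with $r$ replaced by

$$
\bar r=f_i(\theta)-y_i+\epsilon\,g_i(\theta)\cdot W.
$$

Denote the true and frozen increments by $\Delta$ and $\bar\Delta$. Near $p_*$ they agree except at crossings.

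By the constant-rank assumption,

$$
\mathcal M=\{p:\ f_i(\theta)=y_i,\ g_i(\theta)\cdot W=0\text{ for all }i\}
$$

is a smooth manifold near $p_*$, with tangent space $\ker H$ at $p_*$. We can therefore write

$$
p=p_*+s+\psi(s)+q,\qquad s\in\ker H,\quad q,\psi(s)\in\operatorname{ran}H,
$$

where $\psi(0)=0$, $D\psi(0)=0$, and locally $\mathcal M=\{q=0\}$. Let $U=\{|s|,|q|<\delta\}$. Cutting $\psi$ off between radii $\delta$ and $2\delta$ gives global, volume-preserving coordinates with $|D\psi|\le C\delta$ and $|D^2\psi|\le C$.

The increment $\bar\Delta$ vanishes on $\mathcal M$ and is quadratic in the noise. Thus on $U$,

$$
\bar\Delta=A(s,q)\,q,\qquad A(0,0)=-\eta\hat H,\qquad \|A\|_{C^1}\le CZ,
$$

where $Z=1+B^{-1}\sum\epsilon^2$ has a finite second moment. A frozen step changes $s$ by the $\ker H$ component of $\bar\Delta$. It changes $q$ by the remaining component, minus the increment of $\psi$. Since $\operatorname{ran}\hat H\subseteq\operatorname{ran}H$, the new value is $q'=(I-\eta\hat H)q+O(\delta Z|q|)$. By (A2), there is $\lambda<1$ such that for all small $\delta$,

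$$
\|\bar\Delta\|_2\le C|q|,\qquad \|q'\|_2\le\lambda|q|. \tag{7}
$$

In particular, the frozen path, stopped when it leaves $U$, has expected length at most $C|q_0|$.

Now apply the same batch to two points $p,\tilde p\in U$. The difference of their increments is $A(\tilde p)(q-\tilde q)+(A(p)-A(\tilde p))q$. The two increments of $\psi$ differ by at most $C\delta$ times the norm of this vector, plus $C|\bar\Delta(p)||s-\tilde s|$. After enlarging $\lambda<1$ if necessary,

$$
\begin{aligned}
\|q'-\tilde q'\|_2&\le\lambda|q-\tilde q|+C|q||s-\tilde s|,\\
\mathbb E|(s'-\tilde s')-(s-\tilde s)|&\le C|q-\tilde q|+C|q||s-\tilde s|.
\end{aligned} \tag{8}
$$

**Lemma 2.** *Assume (A1)–(A3). Let $S_p$ be the event that the frozen path from $p$ stays in $U$ and has $W_t\to0$. For small $\delta$, we have $\mathbb P(S_p)\le1/2$ for almost every $p\in U$.*

*Proof.* Take a unit vector $e\in\ker\mathcal H(\theta_*)$. Then $(0,e)\in\ker H$ and $s\cdot(0,e)=W\cdot e$. Let $\tilde p$ have coordinates $(s+h(0,e),q)$, with $h>0$. Run both frozen paths with the same batches, until the first time $\tau$ at which either leaves $U$ or $|s_t-\tilde s_t|>2h$.

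By Eqs. (7) and (8), the numbers $D_t=\|(q_t-\tilde q_t)\mathbf 1_{t<\tau}\|_2$ satisfy $D_0=0$ and $D_{t+1}\le\lambda D_t+Ch\delta\lambda^t$. Hence $\sum_tD_t\le Ch\delta$. By Eq. (8) again, the total variation of $s_t-\tilde s_t$ up to $\tau$ has expectation at most $Ch\delta$.

On $S_p\cap S_{\tilde p}$ this variation is at least $h$. Indeed, either the separation grows from $h$ to more than $2h$, or its component along $(0,e)$ tends to zero. Markov's inequality gives $\mathbb P(S_p\cap S_{\tilde p})\le C\delta\le1/2$.

Integrate this bound over a ball $O\subset U$ and let $h\to0$. For each fixed batch sequence, translation of $p\mapsto\mathbf 1_{S_p}$ in the coordinates $(s,q)$ is continuous in $L^1$. Dominated convergence gives $\int_O\mathbb P(S_p)\,dp\le|O|/2$. Since $O$ is arbitrary, the claim follows. ∎

*Proof of Theorem 1.* Fix $m$. Let $E$ be the event that $W_t\to0$ and that, from time $m$ on, the path stays in $U$ without crossings. Lemmas 1 and 2 give $\mathbb P(E\mid\mathcal F_t)\le1/2$ for $t\ge m$. By Lévy's law, $\mathbb P(E)=0$. Thus there are infinitely many crossings on $\mathcal E_3$.

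For large $t$ on this event, the conditional probability of a crossing is at most $B\bar F(1/N_{\theta_t}(W_t))$. Also, $N_{\theta_t}/N\to1$ uniformly on nonzero vectors. The conditional Borel–Cantelli lemma gives Eq. (3).

The three consequences follow, respectively, from $\bar F(x)\le Cx^{-4}$, from $\bar F(x)=0$ for large $x$, and from $\bar F(x)\le2e^{-x^2/2\sigma^2}$ with $\alpha$ close to one. ∎

*Proof of Proposition 2.* Fix the set of units, and work on the part of the event where the sum is finite. Define $\omega_t=\frac\eta B\sum r\,(\hat x_i,\epsilon)$, summing over the samples on which the first of these units is active. Then $\mathbb E[|\omega_t|\mid\mathcal F_t]=O(\sqrt{L_t}+|W_t|)$. The conditional probability that the noise reverses a gate of one of these units is $O(|W_t|)$. Hence, almost surely, $\sum_t|\omega_t|<\infty$ and there are only finitely many such reversals.

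From some time on, the vectors $(a_j,w_j,W_j)\in\mathbb R^{d_{\rm in}+3}$ of these units are therefore all multiplied at step $t$ by

$$
\begin{pmatrix}1&-\omega_t^T\\-\omega_t&I\end{pmatrix},
$$

which has determinant $1-|\omega_t|^2$. The determinant formed by the $d_{\rm in}+3$ vectors is nonzero at every finite time, by Lemma 1. It thus has a nonzero limit. This contradicts $p_t\to(\theta_\infty,0)$. ∎

## B The Effect of a Single Crossing

From now on the noise is Gaussian. Put $R=|W|$ and $v=P(\theta)W$. The projection $P$ is smooth near $\theta_*$, and we extend it to a bounded Lipschitz function. On $U$,

$$
R\le C\delta,\qquad |W-v|\le C|q|,\qquad |\bar r|\le C(1+|\epsilon|)|q|.
$$

A true step changes $v$ by

$$
v'-v=P(\theta)\Delta W+\big(P(\theta')-P(\theta)\big)W'. \tag{9}
$$

A sample with pattern $\pi$ contributes $K=-\frac\eta B\epsilon r\,Pg_i^\pi$ to the first term. This contribution vanishes unless the sample crosses.

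For $R>0$, let $\xi_0=1/(\sigma N_\theta(W))\asymp1/R$, and let $\gamma$ be the probability that one sample crosses. With $\Psi$ the standard normal upper tail,

$$
\Psi(\xi_0)/n\le\gamma\le2\Psi(\xi_0). \tag{10}
$$

Call $p\in U$ *quiet* if $R>0$ and $|q|\le R^4$. Gaussian tails give $\gamma+\|\Delta-\bar\Delta\|_2\le CR^5$ on $U$. Consequently,

$$
\gamma+\|\Delta-\bar\Delta\|_2\le C\delta|q|\qquad\text{if $p\in U$ is not quiet.} \tag{11}
$$

This proves the last assertion of Theorem 2. If $\mathcal H$ is invertible, then $R\le C|q|$, so no point of $U$ is quiet. By Eqs. (7) and (11), a true step from $U$ satisfies $\mathbb E|q'|\le(\lambda+C\delta)|q|$. Markov's inequality and Borel–Cantelli give exponential decay on paths that eventually stay in $U$.

**Lemma 3.** *Assume (A1)–(A4), and let $\delta$ be small. At a quiet point, draw one sample conditioned to cross, and put $Y=1+\xi_0(|\epsilon|/\sigma-\xi_0)$.*

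*(a) We have $\mathbb P(Y>1+x)\le2ne^{-x}$ and $|r\nabla_\theta r|\le CR^2Y^2$. Each of $|r\nabla_pr|$, $|\bar r\nabla_p\bar r|$ and $B|K|$ is at most $CRY^2$.*

*(b) Under (A5), $\mathbb E[2v\cdot K+|K|^2]\le-cR^2/B$.*

*(c) For $x\ge R^{1/2}$, $\mathbb P(|v+K|\le xR)\le Cx$. Also, $\mathbb P(|r|\le R^{5/2})\le CR^{1/2}$.*

*Proof.* Fix $i$ and the sign of $\epsilon$, and regard $\varrho=r-\bar r$ as a function of $\xi=|\epsilon|/\sigma$. We call this choice a ray. The shifts $u$ that produce a given pattern form a convex set. Hence the sample crosses on a half-line $\xi>\xi_1$, up to its endpoint, where $\xi_0\le\xi_1\le\infty$. For the same reason, the continuous function $\varrho$ has a bounded number of linear pieces. It vanishes on $[0,\xi_1]$, and on a piece with pattern $\pi$,

$$
\xi\varrho'=\epsilon(g_i^\pi-g_i)\cdot W=\varrho-(f_i^\pi-f_i). \tag{12}
$$

(a) The tail bound follows from Eq. (10) and $\Psi(\xi_0+h)\le e^{-\xi_0h}\Psi(\xi_0)$. Equation (12) gives $|\varrho'|\le CR$, so

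$$
|\epsilon|\le CY/R,\qquad|\varrho|\le CR^2Y,\qquad|\bar r|\le CR^3Y.
$$

The gradients of $r$ and $\bar r$ are $O(Y)$ in $\theta$ and $O(Y/R)$ in $W$. This gives the remaining bounds.

For (b) and (c) we record three facts. First, for $\xi_1<\xi<\xi_0+1$ we have $|\varrho|\le CR$. Thus (A4) and Eq. (12) imply, on this interval,

$$
|\xi\varrho'|\ge c,\qquad |\varrho'|\ge cR. \tag{13}
$$

Second, by Eq. (10), the conditioned sample has density at most $C/R$ on each ray. On a ray with $\xi_1=\xi_0$, the density is at least $c/R$ on $(\xi_0,\xi_0+R)$. Third, since $g_i\cdot v=0$ and $|W-v|\le CR^4$,

$$
v\cdot K=-\frac\eta B\big[\xi\varrho\varrho'+O(R^3Y^2)\big]. \tag{14}
$$

(b) By (A5) and continuity, there is $\kappa'<1$ with

$$
|K|^2\le\frac\eta B\big[\kappa'\xi^2\varrho^2+O(R^3Y^4)\big].
$$

Gaussian integration by parts on each ray, using $\varrho(\xi_1)=0$, gives $\mathbb E[2\xi\varrho\varrho']=\mathbb E[(\xi^2-1)\varrho^2]$. Therefore

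$$
\mathbb E[2v\cdot K+|K|^2]\le-\frac\eta B\Big[(1-\kappa'-\xi_0^{-2})\,\mathbb E[\xi^2\varrho^2]-CR^3\Big].
$$

On a ray with $\xi_1=\xi_0$, the interval $(\xi_0,\xi_0+R)$ contains a linear piece of length at least $cR$. By Eq. (13), $|\varrho|\ge cR^2$ on at least half of that piece. Hence $\mathbb E[\xi^2\varrho^2]\ge cR^2$, which proves (b).

(c) The event $Y>R^{-1/4}$ has probability $O(R)$, so we discard it. Then $\xi<\xi_0+1$. By Eq. (13), on each crossing piece the derivative $(\xi\varrho\varrho')'=\varrho'(\varrho+\xi\varrho')$ is at least $cR$.

If $|v+K|\le xR$, then $|v\cdot(v+K)|\le xR^2$. By Eq. (14), this confines $\xi\varrho\varrho'$ to an interval of length $CxR^2$. It thus confines $\xi$ to a set of length $CxR$ on each ray, which has probability at most $Cx$.

Similarly, $|r|\le R^{5/2}$ implies $|\varrho|\le2R^{5/2}$. This confines $\xi$ to a set of length $CR^{3/2}$, of probability at most $CR^{1/2}$. ∎

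*Proof of Proposition 1.* (a) The quantities $\mathbb E|(I-\eta\hat H)q|^2$, $\mathbb EZ^2$ and $\kappa_{\max}$ do not increase with $B$. The constants in Eqs. (7) and (11) and in Lemma 3(a,b) can therefore be kept for all larger batches.

Put $\mu=\gamma R$. We claim that throughout $U$,

$$
\begin{gathered}
\mathbb E|\Delta-\bar\Delta|\le C(\mu+\delta|q|),\qquad \mathbb E|\Delta|^2\le C\delta(\mu+|q|),\\
\mathbb E|v+P\Delta W|\le|v|-c\mu+C\delta|q|.
\end{gathered}
$$

At points that are not quiet, these follow from Eqs. (7) and (11). At quiet points, the first two follow from Eq. (7) and Lemma 3(a). For the third, independence of the samples and Lemma 3(a,b) give

$$
\mathbb E|v+P\Delta W|^2\le|v|^2-c\gamma R^2+C\gamma^2R^2.
$$

Since $\gamma$ is small and $|v|\le R$, Jensen's inequality proves the claim.

By Eq. (9), a true step now satisfies

$$
\mathbb E|v'|\le|v|-c\mu+C\delta(\mu+|q|),\qquad
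\mathbb E|q'|\le\lambda|q|+C(\mu+\delta|q|).
$$

Let $V=|v|+c_1|q|$. Choosing first $c_1$ and then $\delta$ small, we obtain

$$
\mathbb EV'\le V-c(\mu+|q|),\qquad \mathbb E|\Delta|\le C(\mu+|q|).
$$

Up to the exit from $U$, both $\sum_t(\mu_t+|q_t|)$ and the path length have expectation at most $CV_0\le C|p_0-p_*|$. With probability at least $1-C|p_0-p_*|^{1/2}$, the length is at most $|p_0-p_*|^{1/2}$. For $p_0$ near $p_*$, the path then never exits and it converges. Moreover $q_t\to0$ and $\mu_t\to0$, and Eq. (10) forces $W_t\to0$. Conditions (A1)–(A5) persist at nearby interpolating points, so $\mathcal E_5$ occurs.

(b) Let $\bar\theta_t$ be the noise-free iterates. For each sample, the gradient is continuous at $(\bar\theta_t,0)$ and is bounded nearby by $C(1+\epsilon^2)$. Its mean at that point is the noise-free gradient, with zero $W$ component. The batch average has variance $O(1/B)$. By induction, $p_t\to(\bar\theta_t,0)$ in probability for every fixed $t$. The limit of $\bar\theta_t$ satisfies (A1)–(A5) for large $B$, so we may apply (a) from a large fixed time. ∎

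## C The Sequence of Crossings

In this appendix $B$ is fixed and (A1)–(A4) hold. Call $p\in U$ *settled* if $R>0$ and $|q|\le R^6$. Let

$$
\mathcal D=\{|s|,|q|<\delta/2,\ |W|<R_*\},
$$

where $R_*$ is chosen small after $\delta$. A *cycle* starts at a settled point, runs through the next crossing, and continues for $\lceil1/R\rceil$ further steps. Within a cycle, $R$ and $\xi_0$ denote the initial values. Let $T$ be the step of the crossing, $\zeta R$ the final value of $|W|$, and $\Gamma R$ the length of the path.

**Lemma 4.** *For a cycle started at a settled $p_0\in\mathcal D$, there is an event $\mathcal G$, determined by the cycle, with $\mathbb P(\mathcal G^c)\le CR^{1/4}$ and the following properties.*

*(a) On $\mathcal G$, the cycle has exactly one crossing and ends at a settled point. Moreover, $|p_T-p_0|\le R^5$ and $\log T=\xi_0^2/2+O(\log(1/R))$.*

*(b) On $\mathcal G$, $\Gamma\le R^{-1/4}$ and $\frac12\min(1,\zeta)R\le|W_t|\le(1+\Gamma)R$ throughout the cycle.*

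*(c) On $\mathcal G$, $\zeta R=|v_T+K|+O(R^{3/2})$, where $K$ comes from the unique crossing sample.*

*(d) We have $\mathbb E[\Gamma;\mathcal G]\le C$ and $\mathbb P(\zeta\le x,\ \mathcal G)\le Cx$ for all $x>0$. Under (A5), $\mathbb E[\zeta^2;\mathcal G]\le1-c$.*

*Proof.* We construct $\mathcal G$ by discarding events in three stages.

*Waiting.* The path is frozen until the crossing. By Eq. (7), its length up to that time exceeds $R^5$ with probability $O(R)$. While the length is at most $R^5$, the state is quiet and its threshold is $\xi_0(1+O(R^4))$. By Eq. (10), the conditional probability of a crossing at each such step is comparable to $Re^{-\xi_0^2/2}$. Except with probability $O(R)$, therefore,

$$
e^{\xi_0^2/2}\le T\le R^{-2}e^{\xi_0^2/2}.
$$

*Crossing.* Given $T$ and the preceding history, the batch is an independent batch conditioned to contain a crossing sample. With probability $1-O(R)$ it contains exactly one. Given this, that sample has the law in Lemma 3, and the others are conditioned not to cross. The latter conditioning at most doubles the density of each. Since $|q_T|\le CR^5$, they contribute at most $R^3$ to the step, except with probability $O(R)$. By Lemma 3, after discarding probability $O(R^{1/4})$ we also have

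$$
Y\le R^{-1/4},\qquad |v_T+K|\ge2R^{5/4},\qquad |r|\ge\tfrac12R^{5/2}. \tag{15}
$$

The step has length at most $CRY^2$. Hence $p_{T+1}\in U$ and $|q_{T+1}|\le CRY^2$.

*Relaxation.* Continue with the frozen dynamics for $\lceil1/R\rceil$ steps, stopping if it leaves $U$. By Eq. (7), the conditional expected length of this part is at most $CRY^2$. On the events retained so far, the whole path thus has expected length at most $CR$. Except with probability $O(R^{1/4})$, its length is at most $R^{3/4}$, so it stays in $U$.

While $|W|\le2R^{3/4}$, each step is a crossing with probability at most $Ce^{-cR^{-3/2}}$. The true path therefore agrees with this continuation, except with probability $O(R)$. By Eq. (7), the final value of $|q|$ is at most $R^{10}$, again except with probability $O(R)$. This completes the definition of $\mathcal G$.

On $\mathcal G$, the second terms in Eq. (9) sum in norm to at most $CR^{3/2}$. Thus $v_t=v_T+K+O(R^{3/2})$ after the crossing. This gives (c), and it gives (b) because $|W_t|\ge|v_t|$. By Eq. (15), $\zeta\ge R^{1/4}$. Hence $R^{10}\le(\zeta R)^6$ and the final point is settled.

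The bound on $\mathbb E[\Gamma;\mathcal G]$ was shown above. The bound on $\mathbb P(\zeta\le x,\mathcal G)$ is trivial for $x<R^{1/4}$, and follows from (c) and Lemma 3(c) otherwise. The last bound follows from (c) and Lemma 3(b). ∎

**Lemma 5.** *Almost surely on $\mathcal E_3$, if the limit lies in $U$, then $p_t$ is settled infinitely often.*

*Proof.* At an unsettled point of $U$, the probability of a crossing is at most $CR^6\le C|q|$. By Eq. (7), the probability that a crossing occurs before the path settles or leaves $U$ is at most $C\delta\le1/2$.

Consider the event that there are infinitely many crossings while, from a given time on, the path is in $U$ and unsettled. Its conditional probability is at most $1/2$ at all later times, so it is null by Lévy's law. Theorem 1 completes the proof. ∎

*Proof of Eqs. (4) and (5).* We use only Lemmas 4 and 5 and the existence of $\nu\in(0,1/4]$ and $\beta<1$ such that

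$$
\mathbb E[\zeta^\nu;\mathcal G]\le\beta \tag{16}
$$

for all cycles started in $\mathcal D$. Under (A5), this follows from Lemma 4(d) and Hölder's inequality.

Start at a settled point of $\mathcal D$. Run successive cycles until one fails, meaning that its event $\mathcal G$ does not occur, or until one ends outside $\mathcal D$. Let $R_k$ be the initial norm in cycle $k$. By Eq. (16),

$$
\mathbb E[R_k^\nu;\ \text{cycle $k$ is run}]\le\beta^kR_0^\nu.
$$

Cycle $k$ fails with conditional probability at most $CR_k^{1/4}$, and otherwise has length at most $R_k^{3/4}$. With probability at least $1-CR_0^{\nu/2}$, no cycle fails and the total length is at most $R_0^{\nu/2}$. If this is less than the initial distance to $\partial\mathcal D$, the cycles continue forever and $p_t$ converges.

On this event, almost surely for large $k$,

$$
e^{-Ck}\le R_k\le e^{-ck},\qquad \zeta_k\ge k^{-2},\qquad\Gamma_k\le k^2,\qquad R_k\le k^{2/\nu}m_k, \tag{17}
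$$

where $m_k=\min_{l\le k}R_l$. The bound $R_k\le e^{-ck}$ and the bounds on $\zeta_k,\Gamma_k$ follow from Eq. (16), Lemma 4(d) and Borel–Cantelli. For the last bound, the probability that cycle $k$ is run with $R_k>k^{2/\nu}R_l$ is at most $k^{-2}\beta^{k-l}$, which is summable over $l\le k$ and $k$. Finally, Lemma 4(b,d) shows that $\mathbf 1_{\mathcal G}\log\zeta$ has uniformly bounded conditional second moments. The martingale strong law gives $R_k\ge e^{-Ck}$.

By Lemma 4(a), cycle $k$ lasts $\exp(\Theta(R_k^{-2}))$ steps. For $t$ in that cycle,

$$
c\,m_{k-1}^{-2}\le\log t\le C\,m_k^{-2}.
$$

Equation (17) also gives $m_k\ge k^{-2}m_{k-1}$. Together with Lemma 4(b), these bounds yield $\log\log t\asymp k$ and $k^{-C}\le|W_t|\sqrt{\log t}\le k^C$. This is Eq. (4).

The gap before the crossing of cycle $k$ is its waiting time plus $\lceil1/R_{k-1}\rceil+1$. The added term is at most polynomial in $1/R_k$, because $R_k\le2R_{k-1}^{3/4}$. Lemma 4(a) and the convergence of $\theta_t$ now give Eq. (5).

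Let $E$ be the event that the conclusions hold. It is unaffected by removing finitely many initial steps. We have shown that $\mathbb P(E\mid\mathcal F_t)\ge1-C|W_t|^{\nu/2}$ whenever $p_t\in\mathcal D$ is settled and farther than $|W_t|^{\nu/2}$ from $\partial\mathcal D$. On $\mathcal E_3$ with limit in $\mathcal D$, Lemma 5 supplies infinitely many such times, and $W_t\to0$. Lévy's law shows that $E$ holds almost surely there. This completes the proof of Theorem 2. ∎

*Proof of Corollary 1.* Consider a cycle on which $\mathcal G$ holds, and let $(i,\epsilon)$ be its crossing sample. By Lemma 3(a) and Eq. (15), the crossing moves $\theta$ by $O(R^{3/2})$. Taylor expansion gives

$$
f_i(\theta_{T+1})-y_i=-\frac\eta B\,r\,\nabla_\theta f_i\cdot\nabla_\theta r+O(R^3).
$$

For the network (6),

$$
\nabla_\theta f_i\cdot\nabla_\theta r
=1+\sum_j(z_{ij})_+(z_{ij}+\epsilon W_j)_++|\hat x_i|^2\sum_{j\in S}a_j^2\ \ge1,
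$$

where $S$ is the set of units active both with and without noise. Equation (15) gives $L_{T+1}\ge cR^5$. By Eq. (4), this exceeds $(\log t)^{-3}$ at all late crossing times $t$. We may therefore include the claim in the event $E$ of the preceding proof. ∎

*Proof of Theorem 3.* Let $\theta_*$ be simple, and define $\kappa(\theta)$ nearby using the same pair $(i,j)$. Since the maximizing pair is unique, at a quiet point all other preactivations stay away from zero for $\xi\le(1+c)\xi_0$. In that range only one ray crosses, and it has the single pattern $\pi$.

As $R\to0$, a sample conditioned to cross lies in this range with probability tending to one. The variable $\xi_0(\xi-\xi_0)$ converges in law to the exponential variable $X$. In the same range, Eq. (12) gives $\epsilon\varrho=\sigma^2\xi(\xi-\xi_0)(g_i^\pi-g_i)\cdot W$. Since $P$ has rank one,

$$
K=-\kappa(\theta)\,\xi(\xi-\xi_0)\,v+O(R^2Y^2).
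$$

By Lemma 4(c), along any sequence of settled starting points in $\mathcal D$ with $R\to0$ and $\theta\to\bar\theta$, the variable $\zeta$ converges in law to $|1-\kappa(\bar\theta)X|$. Lemma 4(b,d) provides uniform integrability. For fixed $\nu\in(0,1/4]$, uniformly in $\mathcal D$ as $R\to0$,

$$
\mathbb E[\log\zeta;\mathcal G]=-\chi(\kappa(\theta))+o(1),\qquad
\mathbb E[\zeta^\nu;\mathcal G]=\mathbb E|1-\kappa(\theta)X|^\nu+o(1). \tag{18}
$$

(a) If $\kappa(\theta_*)<\kappa_*$, then $\mathbb E|1-\kappa(\theta_*)X|^\nu<1$ for small $\nu$, because its derivative at $\nu=0$ is $-\chi<0$. Thus Eq. (16) holds for small $\delta$ and $R_*$, and the proof of Eqs. (4) and (5) applies.

When all cycles succeed, the martingale strong law and Eq. (18) give $k^{-1}\log R_k\to-\chi(\kappa(\theta_\infty))$. The same limit holds for $m_k$. Hence $k^{-1}\log\log T_k\to2\chi$, and we include this statement in the event $E$.

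Every neighborhood of $p_*$ contains a nonempty open set of settled points, for example around $(\theta_*,he)$ with small $h\ne0$. From these points, the cycles converge to a nearby simple point with $W=0$, with probability close to one. This proves the assertion about positive probability.

(b) If $\kappa(\theta_*)>\kappa_*$, then Eq. (18) and Jensen's inequality give, for small $\delta$ and $R_*$,

$$
\mathbb E[\log\zeta;\mathcal G]\ge c,\qquad\mathbb E[\zeta^{1/4};\mathcal G]\ge1+c.
$$

Run cycles from a settled point of $\mathcal D$ as before. Let $M_k=R_k^{1/4}$, set to zero after a failure and held at its final value after an exit. By Lemma 4(b), $M_k\le CR_*^{3/16}$. Each cycle that is run increases its conditional mean by at least $cR_k^{1/4}$. The expected sum of $R_k^{1/4}$ over these cycles is therefore at most $CR_*^{3/16}$. For small $R_*$, the probability that any cycle fails is at most $1/2$.

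The cycles cannot continue forever, since the martingale strong law would give $R_k\to\infty$. Thus, from every settled point of $\mathcal D$, the path leaves $\mathcal D$ with probability at least $1/2$. By Lévy's law, almost no path eventually stays in $\mathcal D$ while being settled infinitely often. Lemma 5 now rules out convergence, with $W_t\to0$, to a simple point in this neighborhood. ∎
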